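# How fine is a fine grid? Sharp resolution thresholds for confidence regions of excursion sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coverage Probability Excursion (CoPE) sets are calibrated by a limit theorem on a continuous domain, but they are computed on a grid. We determine when the theorem survives discretization. Let $h$ be the mesh, $\tau$ the order of the standard error and $N$ the dimension. The coverage on the grid has the nominal limit for all curved $C^2$ contours if and only if $\tau/h^{2-2^{1-N}}\to\infty$. When this condition fails, a generic target is over-covered along a subsequence, provided the limiting noise has full support. The main step is a result on lattice points: in every dimension, a uniformly convex surface can be perturbed slightly in $C^2$ so that it avoids the lattice by the largest distance that the greedy algorithm for sums of squares permits, up to a constant. For a randomly placed grid the sharp condition is $\tau/h^N\to\infty$ instead.

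## 1 Introduction

Consider a map of the regions in which the mean temperature will rise by at least $2^\circ$C. Sommerfeld, Sain and Schwartzman (2015) enclose these regions between an inner and an outer CoPE set, computed from 58 fields on 9051 grid points. Their theorem gives the limiting probability that no point of a continuous domain is misclassified. The map, however, classifies only grid points. How many grid points are needed before the two probabilities agree?

In general, let $\hat\mu_n$ estimate a function $\mu$ on $S\subset\mathbb R^N$ with standard error $\tau_n\sigma(s)$, and let $A_c=\{\mu\ge c\}$. Errors occur within a distance of order $\tau_n$ from the contour $\partial A_c$, and a grid of mesh $h_n$ may miss them. One might therefore expect to need $\tau_n\gg h_n$, so that the band between the CoPE sets is many pixels wide.

We show that a band much thinner than one pixel suffices, and we find exactly how thin it may be. For curved contours and an arbitrary position of the grid, the necessary and sufficient condition is

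$$\tau_n\gg h_n^{\gamma},\qquad \gamma=2-2^{1-N}.$$

For a grid in random position it is $\tau_n\gg h_n^N$. With $n$ images of $L$ pixels or voxels, the first condition reads $n\ll L^{3/2}$ in the plane and $n\ll L^{7/6}$ in space. The second reads $n\ll L^2$ in every dimension.

Earlier work comes from two directions. In statistics, the closest is Bowring et al. (2019), who observed that checking CoPE sets on the lattice inflates their empirical coverage and proposed interpolation as a remedy. Later extensions of the limit theorem keep the domain fixed (Maullin-Sapey et al., 2022; Telschow et al., 2023; Maullin-Sapey and Telschow, 2025). Azaïs and Chassan (2020) study the discretized maximum of a Gaussian field, and Imai (2025) gives sharp grid sizes for uniform confidence bands. In those problems the grid has to resolve the noise. Here it has to come very close to a hypersurface, which is an arithmetic requirement.

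The second direction is the theory of lattice points near curves and surfaces, much of which bounds their number from above (Huxley, 1996; Iosevich and Taylor, 2011). For smooth, positively curved convex surfaces, the discrepancy bound of Hlawka (1950) produces a grid point within $O(h^{2-2/(N+1)})$. A greedy argument does better for the circle: it gives the bound $O(x^{1/4})$ of Bambah and Chowla (1947) for gaps between sums of two squares. Our sufficient condition comes from iterating that argument. The main new ingredient is the converse, Proposition 2, for which we know no precedent. It shows that for $C^2$ surfaces the greedy bound cannot be improved in any dimension.

#### Outline of the paper

Section 2 states the threshold for arbitrary grids, and Section 3 presents the two lattice point results behind it. Section 4 treats randomly placed grids. Section 5 expresses the thresholds as sample sizes and gives two examples. The appendix contains the proofs.

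## 2 Error control on a grid

Let $N\ge2$, let $S\subset\mathbb R^N$ be compact with nonempty interior, and let $S'$ be a closed cube containing $S$. A target $\mu\in C^2(S')$ is *regular* if $\Gamma=\{s\in S:\mu(s)=c\}$ is nonempty, lies in the interior of $S$, and contains no zero of $\nabla\mu$. Then $\Gamma=\partial A_c$. A regular target is *curved* if the Gaussian curvature of $\Gamma$ is nonzero on a dense subset of $\Gamma$. Convexity is not required.

The regular targets form an open subset of $C^2(S')$. A property is *generic* if it holds on a countable intersection of dense open subsets of this set.

**Assumption 1.**

(a) The target $\mu$ is regular.

(b) The estimator $\hat\mu_n$ is continuous. For positive numbers $\tau_n\to0$ and a continuous function $\sigma>0$,

$$G_n:=\frac{\hat\mu_n-\mu}{\tau_n\sigma}\longrightarrow G\quad\text{weakly in }C(S),$$

where $G$ is a centered Gaussian field with unit variance.

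(c) The grid is $\Lambda_n=S\cap h_nO_n(\mathbb Z^N+\xi_n)$, where $h_n\to0$, the matrix $O_n$ is orthogonal and $\xi_n\in[0,1)^N$.

We call $(O_n,\xi_n)$ the *placement* of the grid. For $a>0$ the CoPE sets are $\hat A_c^\pm=\{\hat\mu_n\ge c\pm a\tau_n\sigma\}$. By Theorem 1 of Sommerfeld et al. (2015), the probability of $\hat A_c^+\subset A_c\subset\hat A_c^-$ tends to

$$p(a)=P\Big[\max_\Gamma|G|\le a\Big].$$

We compare this with the coverage on the grid,

$$p_n(a)=P\big[\hat A_c^+\cap\Lambda_n\subset A_c\cap\Lambda_n\subset\hat A_c^-\cap\Lambda_n\big].$$

Clearly $\liminf p_n(a)\ge p(a)$. The question is whether $p_n(a)$ converges to $p(a)$.

**Theorem 1.** *Fix the sequences $\tau_n$ and $h_n$ and any sequence of placements, and let $\gamma=2-2^{1-N}$. Under Assumption 1 the following hold.*

*(a) If $\tau_n/h_n^\gamma\to\infty$, then $p_n(a)\to p(a)$ for every curved target and every $a>0$.*

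*(b) If $\tau_n/h_n^\gamma\not\to\infty$, then a generic target is curved and satisfies*

$$\limsup_{n\to\infty}p_n(a)>p(a)$$

*for every $a>0$ and every estimator whose limit $G$ has full support in $C(S)$.*

*(c) If $\liminf\tau_n/h_n^\gamma=0$, then there are curved targets with strictly convex contour for which $\limsup p_n(a)=1$ for every $a>0$ and every estimator.*

The placements are fixed before the target, so no deterministic way of positioning the grids weakens the condition. Nor is the exponent tied to having exactly two derivatives. The targets in (c) can be taken in the Hölder class $C^{2,\beta}$ for any $0<\beta<2^{1-N}/6$.

## 3 Lattice points near the contour

The grid sees all errors of the CoPE sets, asymptotically, if every piece of $\Gamma$ has grid points on both sides at distance $o(\tau_n)$. The next two results determine how close such points can be guaranteed to lie.

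**Proposition 1.** *Let $\mu$ be regular, and let $U$ be a neighborhood of a point of $\Gamma$ with nonzero Gaussian curvature. There is a constant $C$ such that, for all small $h$ and every placement, $U$ contains a grid point with $0<\mu-c<Ch^\gamma$ and one with $0<c-\mu<Ch^\gamma$.*

One first picks a lattice hyperplane that barely cuts the contour. Within it one picks a lattice plane of one dimension less that barely cuts the contour, and so on. Each step turns an error $\varepsilon$ into $h\sqrt\varepsilon$, which gives the sequence $h,h^{3/2},h^{7/4},\dots$

We state the converse in units of the mesh. The model case is $F(x)=|x|^2-R^2$.

**Proposition 2.** *For $N\ge2$ and $H\ge3$ there are constants $C$ and $R_0$ with the following property. Let $R\ge R_0$ and $\Delta=R^{2^{1-N}}$. If $F\in C^2(\mathbb R^N)$ satisfies*

$$2I\le\nabla^2F\le(H-1)I,\qquad \min F\le-R^2,$$

*then there is a smooth function $\Psi$ such that*

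$$|F(z)+\Psi(z)|\ge\Delta/C\quad\text{for all }z\in\mathbb Z^N$$

*and, on all of $\mathbb R^N$,*

$$|\Psi|\le CR,\qquad|\nabla\Psi|\le C\sqrt R,\qquad|\nabla^2\Psi|+|\nabla^3\Psi|\le C\Delta^{-1/6}.$$

It is not enough to push the surface away from one lattice point at a time, because a nearly tangent lattice line or plane can carry a whole cluster of such points. We therefore remove near-tangencies with lattice planes of all dimensions, ordered by a weight that combines dimension and covolume.

The key is that two corrections can overlap only if their directions are strictly nested. Otherwise they would span a nearly tangent plane of larger weight, and those have already been removed. Hence at most $N$ corrections meet at any point, however many scales are involved. Organizing exceptional sublattices into flags is an idea familiar from the nondivergence estimates of Kleinbock and Margulis (1998).

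## 4 Randomly placed grids

Now let $O_n$ be Haar distributed and $\xi_n$ uniform, independently of each other and of $\hat\mu_n$. Then $p_n(a)$ denotes the coverage given the placement.

Put $v_n=(\mu-c)/(\tau_n\sigma)$, and let $\varsigma=1$ on $A_c$ and $\varsigma=-1$ elsewhere. For $g\in C(S)$ define

$$M_n(g)=\max_{\Lambda_n}\big(-\varsigma g-|v_n|\big),\qquad M(g)=\max_\Gamma|g|.$$

A grid point in $A_c$ is classified correctly exactly when $G_n+v_n\ge-a$, and one outside $A_c$ exactly when $G_n+v_n<a$. Hence

$$\{M_n(G_n)<a\}\subset\{\text{inclusion on }\Lambda_n\}\subset\{M_n(G_n)\le a\}.\tag{1}$$

Thus $M(g)-M_n(g)$ is the part of the error $g$ that the grid hides.

**Theorem 2.** *Let Assumption 1 hold with random placements, and put $\lambda_n=\tau_n/h_n^N$.*

*(a) If $\lambda_n\to\infty$, then $p_n(a)\to p(a)$ in probability for every $a>0$.*

*(b) If $\lambda_n\not\to\infty$, then $\limsup E\,p_n(a)>p(a)$ for every $a>0$.*

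*(c) Let $\lambda_n\to\infty$. Let $g\in C^2(S')$ be such that the restriction of $|g|$ to $\Gamma$ has a unique maximizer, which is nondegenerate. Then*

$$\lambda_n^{2/(N+1)}\big(M(g)-M_n(g)\big)$$

*is positive with probability tending to one, and is bounded away from zero and infinity in probability.*

No curvature is needed here. The proof is a second moment computation in the tradition of Kendall (1948). For thin shells under random shifts, see Cheng, Lebowitz and Major (1994).

## 5 Application to repeated observations

For averages of $n$ fields, and for the regression in the climate example, $\tau_n\asymp n^{-1/2}$. With $L\asymp h_n^{-N}$ grid points, the conditions become the following.

| | $N=2$ | $N=3$ | general $N$ |
|---|---|---|---|
| Band many pixels wide | $n\ll L$ | $n\ll L^{2/3}$ | $n\ll L^{2/N}$ |
| Any placement (Theorem 1) | $n\ll L^{3/2}$ | $n\ll L^{7/6}$ | $n\ll L^{2\gamma/N}$ |
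| Random placement (Theorem 2) | $n\ll L^2$ | $n\ll L^2$ | $n\ll L^2$ |

For smooth errors as in Theorem 2(c), a randomly placed grid hides an amount of order $(\sqrt n/L)^{2/(N+1)}$. Two examples, both consequences of Lemma 1(b) below, mark the limits of Theorem 1.

**A flat contour.** Suppose $\Gamma$ contains an open piece of $\{s_N=0\}$, with $O_n=I$ and $\xi_n=(0,\dots,0,\tfrac12)$. All grid points stay at distance at least $h_n/2$ from that piece. If $G$ has full support, convergence to $p(a)$ requires $\tau_n/h_n\to\infty$. So curvature is what separates the first two rows of the table.

**A sphere.** Let $\mu(s)=c+1-|s|^2$, $O_n=I$, $\xi_n=0$ and $h_n^{-2}\in\mathbb Z+\tfrac12$. Then $|\mu-c|\ge h_n^2/2$ on the grid, so $\tau_n/h_n^2\to\infty$ is necessary. The worst-case exponent over infinitely smooth curved targets therefore lies between $\gamma$ and $2$. We do not determine it. In the plane, any value above $3/2$ would improve the exponent of Bambah and Chowla.

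## References

Azaïs, J.-M. and Chassan, M. (2020). Discretization error for the maximum of a Gaussian field. *Stochastic Process. Appl.* 130, 545–559.

Bambah, R. P. and Chowla, S. (1947). On numbers which can be expressed as a sum of two squares. *Proc. Nat. Inst. Sci. India* 13, 101–103.

Bowring, A., Telschow, F., Schwartzman, A. and Nichols, T. E. (2019). Spatial confidence sets for raw effect size images. *NeuroImage* 203, 116187.

Cheng, Z., Lebowitz, J. L. and Major, P. (1994). On the number of lattice points between two enlarged and randomly shifted copies of an oval. *Probab. Theory Related Fields* 100, 253–268.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* 42, 1787–1818.

Hlawka, E. (1950). Über Integrale auf konvexen Körpern I. *Monatsh. Math.* 54, 1–36.

Huxley, M. N. (1996). *Area, Lattice Points, and Exponential Sums.* Oxford University Press.

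Imai, S. (2025). Accuracy of uniform inference on fine grid points. arXiv:2512.18627.

Iosevich, A. and Taylor, K. (2011). Lattice points close to families of surfaces, nonisotropic dilations and regularity of generalized Radon transforms. *New York J. Math.* 17, 811–828.

Kendall, D. G. (1948). On the number of lattice points inside a random oval. *Quart. J. Math.* 19, 1–26.

Kleinbock, D. Y. and Margulis, G. A. (1998). Flows on homogeneous spaces and Diophantine approximation on manifolds. *Ann. of Math.* 148, 339–360.

Maullin-Sapey, T., Schwartzman, A. and Nichols, T. E. (2022). Spatial confidence regions for combinations of excursion sets in image analysis. arXiv:2201.02743.

Maullin-Sapey, T. and Telschow, F. (2025). Spatial confidence regions for piecewise continuous processes. arXiv:2511.08216.

Sommerfeld, M., Sain, S. and Schwartzman, A. (2015). Confidence regions for excursion sets in asymptotically Gaussian random fields, with an application to climate. arXiv:1501.07000.

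Telschow, F., Ren, J. and Schwartzman, A. (2023). SCoRE sets: a versatile framework for simultaneous inference. arXiv:2302.05139.

## A Proofs

The supremum of the absolute value of a bounded, separable, centered Gaussian process with unit variance has no atoms (Chernozhukov et al., 2014, Corollary 2.1). So $p$ is continuous. It is also strictly increasing on $(0,\infty)$, because the support of $G$ is a linear subspace of $C(S)$ on which $M$ is a nonzero continuous seminorm.

Throughout, $\chi:\mathbb R^N\to[0,1]$ is a fixed smooth function that equals $1$ for $|x|\le1/2$ and is supported in $|x|<1$.

**Lemma 1.** *Let Assumption 1 hold. The following statements also apply along subsequences.*

*(a) Suppose that for every open ball $U$ meeting $\Gamma$ and every $\varepsilon>0$, the set $\Lambda_n\cap U$ eventually contains a point with $0<v_n<\varepsilon$ and one with $-\varepsilon<v_n<0$. Then $p_n(a)\to p(a)$.*

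*(b) Let $U$ be open and $b\ge0$. Uniformly over all grids with $|v_n|\ge b$ on $\Lambda_n\cap U$,*

$$p_n(a)\ge P\Big[\max_\Gamma\big(|G|-b1_U\big)<a\Big]-o(1).$$

*The probability on the right is $p(a+b)$ if $U\supset\Gamma$. It exceeds $p(a)$ if $b>0$, $U$ meets $\Gamma$ and $G$ has full support.*

*Proof.* In (b) we have

$$M_n(g)\le M_n^*(g):=\sup_S\big\{|g|-\max(|v_n|,b1_U)\big\},$$

and $M_n^*$ does not depend on the grid. Outside any neighborhood of $\Gamma$, $|v_n|\to\infty$ uniformly. Since $|g|-b1_U$ is upper semicontinuous, $M_n^*(g)\to\max_\Gamma(|g|-b1_U)$. All these functionals are 1-Lipschitz on $C(S)$, so the bound follows from (1) and the extended continuous mapping theorem.

For the last claim, the set of $g$ with $\max_\Gamma(|g|-b1_U)<a<M(g)$ is open. It contains a bump supported in $U$ with its peak, of height $a+b/2$, on $\Gamma$. It therefore has positive probability.

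In (a), the case $b=0$ above gives $\limsup M_n(g)\le M(g)$. Near a maximizer of $|g|$ on $\Gamma$, choose a grid point with small $|v_n|$ at which $\varsigma$ is opposite in sign to $g$. This gives $\liminf M_n(g)\ge M(g)$. Hence $M_n(G_n)\to M(G)$ in law, and (1) applies. ∎

### Proof of Proposition 1

The orthogonal group is compact, so it suffices to treat all $O$ near a given matrix. After a rotation, we may take that matrix to be $I$.

The Gauss map is a local diffeomorphism at points of nonzero curvature. We can therefore choose such a point $s_0\in\Gamma$, in the interior of $U$, whose normal is parallel to an integer vector. Rational vectors are dense in its tangent space. Hence there are linearly independent $e_1,\dots,e_N\in\mathbb Z^N$ such that $e_1,\dots,e_{N-1}$ are tangent and $\nabla^2\mu(s_0)$ is nondegenerate on $\operatorname{span}(e_1,\dots,e_j)$ for each $j<N$. Put

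$$f_0(x)=\mu\Big(s_0+O\sum_ix_ie_i\Big)-c.$$

In the coordinates $x$, the grid contains a translate of $h\mathbb Z^N$ near the origin.

For $j=1,\dots,N-1$, let $f_j(x_{j+1},\dots,x_N)$ be the critical value of $f_{j-1}$ in the variable $x_j$, near the origin. This is well defined by the implicit function theorem. Indeed, for $O=I$ we have $\partial_jf_{j-1}(0)=0$, while $\partial_j^2f_{j-1}(0)$ is a ratio of consecutive nonzero leading minors of $\nabla^2f_0(0)$.

The critical point is a $C^1$ function of the other variables, and $\nabla f_j$ consists of the remaining partial derivatives of $f_{j-1}$ at that point. So $f_j$ is $C^2$, and $f_{N-1}$ has a simple zero at the origin when $O=I$. Since $f_0$ depends continuously on $O$ in $C^2$, the construction persists for $O$ near $I$, with uniform bounds and with that zero near the origin.

Put $\varepsilon_j=h^{2-2^{j+1-N}}$, so that $\varepsilon_{N-1}=h$, $\varepsilon_{j-1}=h\sqrt{\varepsilon_j}$ and $\varepsilon_0=h^\gamma$. Choose a grid value $x_N$ at distance between $h$ and $2h$ from the zero of $f_{N-1}$. Then $|f_{N-1}|\asymp\varepsilon_{N-1}$, and we can prescribe the sign by choosing the side.

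Suppose $x_{j+1},\dots,x_N$ have been chosen so that $|f_j|\asymp\varepsilon_j$, with sign opposite to that of $\partial_j^2f_{j-1}$. As a function of $x_j$, $f_{j-1}$ then has a zero at distance $\asymp\sqrt{\varepsilon_j}$ from its critical point. Since $\sqrt{\varepsilon_j}\gg h$, its slope has size $\asymp\sqrt{\varepsilon_j}$ within $2h$ of this zero. A grid value $x_j$ at distance between $h$ and $2h$ from the zero gives $|f_{j-1}|\asymp\varepsilon_{j-1}$, again with either sign. Continuing down to $f_0$ gives the required points. ∎

### Proof of Proposition 2

A subspace $V\subset\mathbb R^N$ is *rational* if it is spanned by integer vectors. Let $q(V)$ be the covolume of $V\cap\mathbb Z^N$ in $V$, with $q(\{0\})=1$. Since $q(V)^2$ is an integer Gram determinant, $q(V)\ge1$. A *flat* with direction $V$ is a set $z+V$ with $z\in\mathbb Z^N$. We write $\Pi_V$ for the orthogonal projection onto $V$.

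**Lemma 2.** *Let $V_1,V_2$ be rational, $V=V_1+V_2$ and $D=q(V_1)q(V_2)/q(V)$. Then $D\ge1$, and $|\Pi_Vu|\le D\,|\Pi_{V_2}u|$ for every $u\perp V_1$.*

*Proof.* Let $W=V_1\cap V_2$. Projection onto $V_1^\perp$ maps $V_2\cap W^\perp$ bijectively onto $V\cap V_1^\perp$. The singular values of this map are at most $1$. Let $\theta$ be their product. The lattice $(V_1\cap\mathbb Z^N)+(V_2\cap\mathbb Z^N)$ has covolume $\theta\,q(V_1)q(V_2)/q(W)$ and is contained in $V\cap\mathbb Z^N$. Thus $\theta\ge1/D$, so $D\ge1$ and every singular value is at least $1/D$. Each unit vector of $V$ is therefore a sum $y_1+y_2$ with $y_i\in V_i$ and $|y_2|\le D$. Take its inner product with $u$. ∎

**Levels.** All claims below hold once $R$ is large in terms of $N$ and $H$. Set

$$K=\Delta^{1/12},\qquad J=(2K)^4,\qquad B=32N(2N+H)^2.$$

Give a rational subspace of dimension $j$ and covolume $q$ the weight

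$$w(V)=\frac{\Delta^{2^j}}{B}\cdot\frac{\min(q,J)}{q^2}.$$

The last factor is nonincreasing in $q$ and at most $1/q$.

Only finitely many $V$ have $w(V)\ge\Delta/B$. For these, let the *level* $T(V)$ be the largest number $(4N)^m\Delta/B$, $m=0,1,\dots$, that does not exceed $w(V)$. Thus $w(V)/(4N)<T(V)\le w(V)$. A flat inherits the level of its direction.

Lattice points have the lowest level, $\Delta/B$. Proper subspaces have weight at most $R/B$, whereas $w(\mathbb R^N)=R^2/B$. So $\mathbb R^N$ is alone on the highest level.

**The construction.** We modify $F$ repeatedly. Call a flat $A$ of level $T$ *bad* if the current function has $\min_AF\in[-T,0]$. Go through the levels in decreasing order. As long as some flat $A$ of the current level $T$ is bad, let $x_A$ minimize $F$ on $A$ and add to $F$ the *bump*

$$2T\,\chi\Big(\frac{x-x_A}{K\sqrt T}\Big).$$

Its *ball* is the closed ball of radius $K\sqrt T$ about $x_A$. No bump is placed on the highest level, since $\min F\le-R^2$. We shall prove by induction on the number of bumps:

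$$\text{If the balls of two bumps meet, one direction is a proper subspace of the other.}\tag{2}$$

**Consequences of (2).** As long as (2) holds, each point lies in at most $N$ balls. Any sum $\Sigma$ of distinct bumps of level at most $T$ therefore satisfies

$$0\le\Sigma\le2NT,\qquad|\nabla\Sigma|\le\sqrt T,\qquad|\nabla^2\Sigma|+|\nabla^3\Sigma|\le CK^{-2}\le1.\tag{3}$$

In particular, $I\le\nabla^2F\le HI$ at every stage. For any point $x$ and subspace $V$ it follows that

$$F(x)-\tfrac12|\Pi_V\nabla F(x)|^2\le\min_{x+V}F\le F(x).\tag{4}$$

Before the bump at $A$ is added, $F(x)\ge-T+|x-x_A|^2/2$ on $A$. Since $K\ge3$, the bump makes $F$ positive on all of $A$, and later bumps keep it so. Thus no flat is treated twice. Only finitely many flats of a given direction meet the original compact set $\{F\le0\}$, so the construction terminates.

When a level $T'$ is finished, each of its flats has minimum above $0$ or below $-T'$. By (3), later bumps add at most $2N\cdot T'/(4N)=T'/2$. Hence

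$$\min_AF\notin[-T'/2,0]\quad\text{for every flat }A\text{ whose level }T'\text{ is above the current one.}\tag{5}$$

**Proof of (2).** Suppose (2) holds so far, and the ball of the next bump meets that of an earlier one. Use the index 1 for the earlier bump and 2 for the new one. Denote their flats, directions, levels and centers by $A_i,V_i,T_i,x_i$, and let $F_i$ be the function just before bump $i$ is added. Then

$$T_2\le T_1,\qquad|x_1-x_2|\le2K\sqrt{T_1},$$

and $F_2-F_1$ satisfies (3) with $T=T_1$. Put $u=\nabla F_1(x_1)$, so that $u\perp V_1$. There are two cases to exclude.

*Case 1: neither direction contains the other.* Let $V$ and $D$ be as in Lemma 2. Since $\Pi_{V_2}\nabla F_2(x_2)=0$,

$$|\Pi_{V_2}u|\le2HK\sqrt{T_1}+\sqrt{T_1}\le3HK\sqrt{T_1}.$$

Lemma 2 and (4) give

$$-5D^2H^2K^2T_1\le\min_{A_1+V}F_1\le0.\tag{6}$$

The dimension of $V$ exceeds both $\dim V_1$ and $\dim V_2$, so $2^{\dim V}\ge2^{\dim V_1}+2^{\dim V_2}$. Using $w(V_2)\ge\Delta/B$, we obtain

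$$w(V)\ge\frac{B\,w(V_1)\,w(V_2)\,D^2}{J^2}\ge\frac{\Delta T_1D^2}{J^2}=\frac{K^4D^2T_1}{256}.$$

For large $R$, therefore, $V$ has a level and $T(V)>10D^2H^2K^2T_1>T_1$. Now (6) contradicts (5) for $F_1$.

*Case 2: $V_1=V_2=V$.* Write $T=T_1=T_2$, $q=q(V)$ and $j=\dim V$. No flat is treated twice, so $A_2=A_1+de$ for a unit vector $e\perp V$ and some $0<d\le2K\sqrt T$. By (3),

$$-(2N+1)T\le\min_{A_2}F_1\le0.$$

Convexity gives a lower bound for this minimum, and Taylor's formula at $x_1+de$ gives an upper bound:

$$F_1(x_1)+d\,(u\cdot e)\le\min_{A_2}F_1\le F_1(x_1)+d\,(u\cdot e)+Hd^2/2.$$

Since $F_1(x_1)\in[-T,0]$, it follows that $|u\cdot e|\le(2N+H)\sqrt Z$, where $Z=(T/d+d)^2\ge4T$.

Let $V'=V+\mathbb Re$. This subspace is rational. Moreover $1\le q(V')\le qd$, because adjoining to $V\cap\mathbb Z^N$ the difference of a lattice point of $A_2$ and one of $A_1$ gives a lattice of covolume $qd$. By (4),

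$$-(2N+H)^2Z\le\min_{A_1+V'}F_1\le0.\tag{7}$$

On the other hand, $T\le\Delta^{2^j}/(Bq)$ implies

$$w(V')\ge\frac{\Delta^{2^{j+1}}}{B}\cdot\frac{\min(qd,J)}{q^2d^2}\ge\frac{BT^2}{d^2}\min(qd,J).$$

If $d\le\sqrt T$, then $Z\le4T^2/d^2$ and $\min(qd,J)\ge1$. If $d>\sqrt T$, then $qd\ge\sqrt{\Delta/B}\ge J$ and $Z\le4d^2\le4JT^2/d^2$. In both cases $w(V')\ge BZ/4$. Hence $V'$ has a level, and

$$T(V')>\frac{BZ}{16N}=2(2N+H)^2Z>T.$$

So (7) contradicts (5) for $F_1$. This proves (2).

**Conclusion.** After the lowest level, no lattice point has a value in $[-\Delta/B,0]$. Let $\Psi$ be the sum of all bumps plus the constant $\Delta/(2B)$. For the original $F$ we then have $|F+\Psi|>\Delta/(2B)$ on $\mathbb Z^N$. The bounds on $\Psi$ follow from (3), since every bump has level at most $R/B$. ∎

### Proof of Theorem 1

Part (a) follows from Proposition 1 and Lemma 1(a).

For (b), we first check that curved targets are generic. Each component of $\Gamma$ has a point farthest from the origin, and there its second fundamental form is definite. If $\mu$ is a regular polynomial, the curvature is analytic on each component and hence nonzero on a dense subset. So curved targets are dense. For each $m$, the condition that every point of $\Gamma$ lies at distance less than $1/m$ from a point of nonzero curvature is open. Together these conditions characterize the curved targets.

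Now let $\tau_n\le\lambda h_n^\gamma$ for all $n$ in an infinite set $\mathcal N$. Fix a regular $\mu_0$ and a point $s_0$ of its contour with definite second fundamental form. Let $\Phi(t)=C_0(e^{\kappa(t-c)}-1)$. The Hessian of $\Phi(\mu_0)$ at $s_0$ is

$$C_0\big(\kappa\nabla^2\mu_0+\kappa^2\nabla\mu_0\nabla\mu_0^T\big).$$

It is at least $3I$ if $\kappa$ has the appropriate sign, $|\kappa|$ is large, and $C_0$ is then chosen large.

Let $Q$ be the quadratic Taylor polynomial of $\Phi(\mu_0)$ at $s_0$, let $U$ be the open ball of radius $r$ about $s_0$, and define on $\mathbb R^N$

$$f_\mu(s)=Q(s)+\chi\Big(\frac{s-s_0}{2r}\Big)\big(\Phi(\mu(s))-Q(s)\big).$$

Choose $r$ small, and then a small neighborhood $\mathcal U$ of $\mu_0$ in $C^2(S')$. Since $Q(s_0)=0$ and $\nabla Q(s_0)\ne0$, there are $H$ and $\rho>0$ such that every $\mu\in\mathcal U$ satisfies

$$2I\le\nabla^2f_\mu\le(H-1)I,\qquad\min f_\mu\le-\rho^2,\qquad f_\mu=\Phi(\mu)\text{ on }U.$$

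Given $\mu\in\mathcal U$, apply Proposition 2 to $F(x)=h_n^{-2}f_\mu(h_nO_n(x+\xi_n))$ with $R=\rho/h_n$. The rescaled perturbation

$$\psi_n(s)=h_n^2\,\Psi\big(O_n^{-1}s/h_n-\xi_n\big)$$

tends to zero in $C^2$. So $\mu_n=\Phi^{-1}(\Phi(\mu)+\psi_n)$ tends to $\mu$ in $C^2$. On $\Lambda_n\cap U$ we have $|\Phi(\mu_n)|\ge h_n^2\Delta/C$. Since $\Phi$ is locally Lipschitz and $\Phi(c)=0$, this gives

$$|\mu_n-c|>\varepsilon h_n^\gamma\quad\text{on }\Lambda_n\cap U$$

for large $n$, with $\varepsilon>0$ independent of $\mu\in\mathcal U$.

Consequently, for every $m$ the set

$$\big\{\mu\in\mathcal U:\ |\mu-c|>\varepsilon h_n^\gamma\text{ on }\Lambda_n\cap U\text{ for some }n\in\mathcal N,\ n\ge m\big\}$$

is dense in $\mathcal U$. It is also open, because each grid is finite. A target in all of these sets has

$$|v_n|\ge b:=\frac{\varepsilon}{\lambda\max\sigma}\quad\text{on }\Lambda_n\cap U$$

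for infinitely many $n$. Its contour meets $U$ if $\mathcal U$ is small, so Lemma 1(b) gives $\limsup p_n(a)>p(a)$. Countably many neighborhoods $\mathcal U$ cover the regular targets, which proves (b).

For (c), choose $\mathcal N$ so that $\tau_n/h_n^\gamma\to0$ along it. Repeat the argument with

$$\mu_0(s)=c+|s-s_0|^2-r^2/4,\qquad\Phi(t)=2(t-c),\qquad Q=\Phi(\mu_0),$$

where the ball of radius $2r$ about $s_0$ lies in $S$. Every $\mu$ near $\mu_0$ has a positively curved convex contour contained in $U$. For the targets supplied by Baire's theorem, Lemma 1(b) now applies with every $b$. Hence $\limsup p_n(a)\ge\sup_bp(a+b)=1$.

Finally, the $\beta$-Hölder seminorm of $\nabla^2\psi_n$ is $O(\Delta^{-1/6}h_n^{-\beta})$. This tends to zero if $\beta<2^{1-N}/6$, so the argument for (c) also works in the Banach space $C^{2,\beta}(S')$. ∎

### Proof of Theorem 2

**Lemma 3.** *Let $\mathcal D\subset\mathbb R^{N-1}$ be an open ball, let $\varphi:\mathcal D\to\mathbb R$ be $\varepsilon$-Lipschitz with $0<\varepsilon\le1/4$, and let $0<\delta\le h$. Put*

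$$W=\{(x,\varphi(x)+t):x\in\mathcal D,\ 0<t<\delta\},\qquad m=\delta|\mathcal D|/h^N.$$

*A randomly placed lattice of mesh $h$ meets $W$ with probability at least $(1+C\varepsilon+C_\varepsilon/m)^{-1}$. Here $C$ depends only on $N$, and $C_\varepsilon$ only on $N$ and $\varepsilon$.*

*Proof.* Rescale so that $h=1$, and extend $\varphi$ to an $\varepsilon$-Lipschitz function on $\mathbb R^{N-1}$. Let $Y$ count the lattice points in $W$. Let $u_s(r)$ be the fraction of the sphere of radius $r$ about $s$ that lies in $W$, with $u_s(0)=1$. Averaging over the shift and then the rotation gives

$$EY=m,\qquad EY^2=\int_W\sum_{k\in\mathbb Z^N}u_s(|k|)\,ds.$$

Fix $s=(x,s_N)\in W$ and $r\ge1/\varepsilon$. Write the points of the sphere as $s+(\sqrt{r^2-y^2}\,e,\,y)$ with $e\in\mathbb S^{N-2}$. The surface element is $r(r^2-y^2)^{(N-3)/2}\,dy\,de$.

Points of $W$ have $|y|\le\varepsilon r+1\le2\varepsilon r$. On this range, the function $y\mapsto y-\varphi(x+\sqrt{r^2-y^2}\,e)$ increases at rate at least $1-3\varepsilon^2$. For each $e$, the admissible values of $y$ thus have measure at most $\delta/(1-3\varepsilon^2)$. By convexity of $\mathcal D$, there are none unless $x+(1-\varepsilon)re\in\mathcal D$. Therefore

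$$u_s(r)\le\bar u(r):=\frac{(1+C\varepsilon)\,\delta}{|\mathbb S^{N-1}|\,r}\,\big|\{e:x+(1-\varepsilon)re\in\mathcal D\}\big|.$$

The function $\bar u$ is nonincreasing. Polar coordinates give $\int_{\mathbb R^N}\bar u(|z|)\,dz\le(1+C\varepsilon)m$, with a larger $C$.

A ball of volume $v$ contains at most $(1+\varepsilon)v+C_\varepsilon$ lattice points. Apply this to the superlevel sets of $\min(\bar u(|\cdot|),1)$, and bound the terms with $|k|<1/\varepsilon$ by $1$. This gives $\sum_ku_s(|k|)\le(1+C\varepsilon)m+C_\varepsilon$. The claim follows from $P[Y>0]\ge(EY)^2/EY^2$. ∎

For (a), let $U$ be an open ball meeting $\Gamma$, and fix $\varepsilon,\eta>0$. In suitable orthonormal coordinates, a small piece of $\Gamma\cap U$ is an $\varepsilon$-Lipschitz graph over a ball $\mathcal D$. On the shells of thickness $\min(h_n,\eta\tau_n)$ on its two sides, $v_n$ has opposite signs and $|v_n|=O(\eta)$. For both shells,

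$$m=|\mathcal D|\min(h_n^{1-N},\eta\lambda_n)\to\infty.$$

Apply Lemma 3, letting first $n\to\infty$ and then $\varepsilon\to0$. Each requirement in Lemma 1(a) then holds with probability tending to one. Countably many requirements suffice. By the Borel–Cantelli lemma, every subsequence has a further subsequence along which $p_n(a)\to p(a)$ almost surely.

For (b), pass to a subsequence with $\lambda_n\le\lambda$. Since $\mu$ is regular, the set $\{|v_n|<b\}$ has volume $O(b\tau_n)$. The expected number of grid points in it is $O(b\lambda)$, which is at most $1/2$ for a small fixed $b>0$. Apply Lemma 1(b) with $U=\mathbb R^N$, using this $b$ when there is no such point and $b=0$ otherwise. Along the subsequence,

$$\liminf E\,p_n(a)\ge\tfrac12\big(p(a+b)+p(a)\big)>p(a).$$

For (c), write $s=(x,\varphi(x)+t)$ near the maximizer, where $\Gamma$ is the graph of $\varphi$ over its tangent plane. For large $n$,

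$$M(g)-|g(s)|+|v_n(s)|\asymp|x|^2+|t|/\tau_n$$

on a fixed neighborhood of the maximizer. Outside that neighborhood, the left side is bounded below by a positive constant.

Put $y_n=u\lambda_n^{-2/(N+1)}$ for a fixed $u>0$. The set where the left side is at most $y_n$ has volume $O(\tau_ny_n^{(N+1)/2})$. The first moment bound gives

$$\limsup_nP\big[M(g)-M_n(g)\le y_n\big]\le Cu^{(N+1)/2},$$

which tends to zero with $u$.

Conversely, on the side of $\Gamma$ where $-\varsigma g=|g|$, this set contains a shell as in Lemma 3. The shell has radius $c_1\sqrt{y_n}$ and thickness $\min(h_n,c_1\tau_ny_n)$ for some $c_1>0$, and its Lipschitz constant tends to zero. Since $\sqrt{y_n}/h_n=\sqrt u\,(\tau_nh_n)^{-1/(N+1)}\to\infty$, its parameter $m$ is eventually at least $c_2u^{(N+1)/2}$, with $c_2>0$ independent of $u$. Lemma 3 now yields

$$\lim_{u\to\infty}\liminf_nP\big[M(g)-M_n(g)\le y_n\big]=1.\qquad∎$$
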